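# A second-order version of Efron's monotonicity property

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Efron's theorem, conditioning independent log-concave variables on their sum turns monotone functions into monotone functions of the sum. We ask when it turns convex functions into convex functions. Let $f=e^{-\varphi}$ be a continuous density on $\mathbb R$, with $\varphi\in C^2$ and $\varphi''>0$ on the interval where $f>0$. We prove that if $(\varphi'')^{-1/2}$ is convex, then for i.i.d. samples of any size $\mathbb E[\Psi(X_1,\dots,X_n)\mid \sum X_i=s]$ is convex in $s$. Here $\Psi$ is any continuous function of polynomial growth that is convex in nonnegative directions. The condition is also necessary if the conclusion is required of all normalized powers of $f$. The conclusion holds for every Pólya frequency density, but no finite order of total positivity implies it. The proof rests on a single-crossing theorem for the curvature of conditional quantile curves.

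## 1. Introduction: a convexity property

Let $X_1,\dots,X_n$, $n\ge2$, be independent with log-concave densities and with sum $S$. For $s$ in the interior of the support of $S$, put
$$
I(s)=\mathbb E[\Psi(X_1,\dots,X_n)\mid S=s]. \tag{1.1}
$$
The conditional law is obtained by restricting the joint density to a hyperplane and normalizing. Efron (1965) showed that $I$ is nondecreasing when $\Psi$ is nondecreasing in every direction belonging to $\mathbb R_+^n$. For $n=2$, Saumard and Wellner (2018) studied $I'$ through kernel representations, which also apply to dependent pairs. The present paper concerns $I''$.

Let $\mathcal C_n$ be the class of continuous functions on $\mathbb R^n$ of polynomial growth that are convex on every line with direction in $\mathbb R^n_+$. It contains the convex functions of polynomial growth. It also contains the class $\mathcal D_n$ of continuous *directionally convex* functions of polynomial growth, those whose increments $\Psi(\cdot+v)-\Psi$, $v\in\mathbb R_+^n$, are nondecreasing in each argument.

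If $I$ is to be convex for both $\Psi=x_1$ and $\Psi=-x_1$, the regression of $X_1$ on $S$ must be affine. This leads us to identically distributed variables. We say that a density $f$ has the **convexity property** if, for i.i.d. variables with density $f$, the function $I$ is convex for all $n\ge 2$ and all $\Psi\in\mathcal C_n$.

Log-concavity is not enough. For two uniform variables on $[0,1]$ and $\Psi=|x_1-x_2|$ we get $I(s)=\min(s,2-s)/2$. Our main result identifies the condition that takes its place.

**Theorem 1.1.** *Let $f$ be a continuous density on $\mathbb R$, equal to $e^{-\varphi}$ on an open interval $J$ and zero elsewhere, with $\varphi\in C^2(J)$ and $\varphi''>0$. Let $f_\beta$ be the density proportional to $f^\beta$. The following are equivalent.*

**(i)** *The function $r=(\varphi'')^{-1/2}$ is convex on $J$.*

**(ii)** *For every $\beta>0$, $f_\beta$ has the convexity property.*

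**(iii)** *For an unbounded set of $\beta>0$, the function $s\mapsto\mathbb E[\,|X_1-X_2|\mid X_1+X_2=s]$ is convex when $X_1,X_2$ are i.i.d. with density $f_\beta$.*

*Under these conditions the conditional $u$-quantile of $X_1$ given $X_1+X_2=s$ is convex in $s$ for $1/2\le u<1$.*

We do not claim that (i) is necessary when only one value of $\beta$ is considered. For smooth $\varphi$, the Schwarzian derivative of the score $\varphi'$ is $-2r''/r$, so (i) says that it is nonpositive. The function $r$ is affine for normal densities and for gamma densities of shape greater than one. For these two families the convexity property is elementary, since the conditioned sample can be realized as a random affine function of $s$.

A density $f$ is $\mathrm{PF}_k$ if $\det[f(x_i-y_j)]_{i,j\le l}\ge0$ for all $l\le k$ and all increasing sequences $(x_i)$, $(y_j)$. It is a *Pólya frequency density* if it is $\mathrm{PF}_k$ for all $k$. Efron's hypothesis is $\mathrm{PF}_2$, so one might expect $\mathrm{PF}_3$ to be the right hypothesis here. It suffices for $\mathcal D_n$ but not for $\mathcal C_n$.

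**Theorem 1.2.** **(a)** *Every Pólya frequency density has the convexity property.*

**(b)** *For every finite $k$ there is a $\mathrm{PF}_k$ density without it.*

**(c)** *For i.i.d. variables with a $\mathrm{PF}_3$ density, $I$ is convex for all $n\ge2$ and all $\Psi\in\mathcal D_n$.*

The closest earlier results concern functions of one variable. A kernel that is totally positive of order three and has an increasing affine mean preserves convexity; see Karlin (1968) and van Zwet (1968). This gives Theorem 1.2(c) when $\Psi$ depends on a single coordinate, and we use it in that form. Oudghiri (2021) gave a determinantal extension of Efron's theorem for $\mathrm{PF}_k$ densities, again for functions of one coordinate. Balázs and Seppäläinen (2007) proved convexity of $\mathbb E\psi(X)$, for convex $\psi$, in the mean parameter of an exponential family. Shaked and Shanthikumar (2007, Chapter 8) survey stochastic convexity of parametric families. We know of no earlier treatment of (1.1) for jointly convex $\Psi$ and a general class of densities.

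Section 2 states the kernel identities we need, including a convexity criterion for dependent pairs. Section 3 proves the two theorems and treats examples and regression with measurement error. Section 4 gives quantitative statements and a martingale coupling. The identities of Section 2 are proved in Section 5.

## 2. Kernel identities

Call a density on $\mathbb R$ or $\mathbb R^2$ *regular* if it is positive and smooth, and it and each of its derivatives tend to zero exponentially fast at infinity. Let $(X,Y)$ have a regular density $h$, and let $f_S=e^{-\varphi_S}$ be the density of $S=X+Y$. Put $m(s)=\mathbb E[X\mid S=s]$ and
$$
p(x,y)=\frac{h(x,y)}{f_S(x+y)},\qquad \bar F(x,y)=\mathbb P(X>x\mid S=x+y),
$$
$$
\Gamma(x,y)=\mathbb E[(X-x)_+\mid S=x+y].
$$

We often restrict a function $G$ on the plane to a line $x+y=s$, parametrized by $x$. For such functions a prime denotes the derivative along the line, $G'=\partial_1G-\partial_2G$, and we write $\langle G\rangle(s)=\int G(x,s-x)\,dx$. We say that $G$ *decays* if on each strip $|x+y|\le R$ it is $O(e^{-\varepsilon|x|})$ for some $\varepsilon>0$.

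Define
$$
k_1=\partial_2\bar F,\qquad k_2=-\partial_1\bar F,\qquad w=k_1/p,\qquad \bar w=1-w,\qquad \alpha=\partial_2w+ww',
$$
$$
K=\begin{pmatrix}\partial_{22}\Gamma&-\partial_{12}\Gamma\\-\partial_{12}\Gamma&\partial_{11}\Gamma\end{pmatrix},\qquad B=K_{11}-pw^2 .
$$
The functions $k_1,k_2$ are the derivatives of the conditional survival functions studied by Saumard and Wellner (2018), whose Theorem 3.1 contains the identity $k_1+k_2=p$. The matrix $K$ is their second-order counterpart. Let $x_u(s)$ be the conditional $u$-quantile of $X$, and let dots denote derivatives in $s$.

**Proposition 2.1.** *Let $h$ be regular.*

**(a)** *At the point $(x_u(s),s-x_u(s))$ we have $\dot x_u=w$ and $\ddot x_u=\alpha$.*

**(b)** *We have $B'=-p\alpha$ and*
$$
K=p\begin{pmatrix}w^2&w\bar w\\ w\bar w&\bar w^2\end{pmatrix}+B\begin{pmatrix}1&-1\\-1&1\end{pmatrix}. \tag{2.1}
$$
*On the line $x+y=s$, $K_{11}$ tends to $m''(s)$ as $x\to-\infty$ and to $0$ as $x\to+\infty$.*

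**(c)** *If $m$ is affine, the entries of $K$ decay. If moreover $\Psi$ is smooth and it and its derivatives have polynomial growth, then*
$$
I''=\langle \operatorname{tr}(K\,\nabla^2\Psi)\rangle. \tag{2.2}
$$

Efron's property for a pair reduces to monotonicity of two conditional survival functions. The second-order analogue is the following.

**Corollary 2.2.** *Let $h$ be regular. Then $I$ is convex for every convex $\Psi$ of polynomial growth if and only if $m$ is affine and $\Gamma$ is convex on $\mathbb R^2$.*

Now let $X,Y$ be independent with regular log-concave densities $e^{-\varphi_X}$, $e^{-\varphi_Y}$. With $s=x+y$, put
$$
a=\varphi_X'(x)-\varphi_S'(s),\qquad b=\varphi_Y'(y)-\varphi_S'(s),\qquad q_1=\varphi_X''(x),\qquad q_2=\varphi_Y''(y).
$$
Thus $a'=q_1\geq 0$ and $b'=-q_2\le0$. Finally, let
$$
Q=q_1w^2+q_2\bar w^2+(w')^2 .
$$

**Proposition 2.3.** *In this setting $0\le w\le1$, with strict inequalities if $q_1,q_2>0$ everywhere. The functions $pw'$ and $p\alpha$ decay, and*
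$$
(pw)'=pb,\qquad (p\bar w)'=-pa,\qquad w'=aw+b\bar w, \tag{2.3}
$$
$$
(pw')'=p\,(q_1w-q_2\bar w), \tag{2.4}
$$
$$
(p\alpha)'=p\,(Q-\varphi_S''(s)),\qquad \varphi_S''=\langle pQ\rangle. \tag{2.5}
$$
*If $m$ is affine, then $K_{12}\ge0$.*

The second identity in (2.5), together with the fact that $w$ minimizes this energy, is the variational formula of Ball, Barthe and Naor (2003). We shall use their variational principle on half-lines.

## 3. The convexity property for log-concave variables

### 3.1. A general result

The next theorem needs neither equal distributions nor an affine regression.

**Theorem 3.1.** *Let $X,Y$ be independent with regular densities. Suppose that $\varphi_X''$ and $\varphi_Y''$ are positive, and that $(\varphi_X'')^{-1/2}$ and $(\varphi_Y'')^{-1/2}$ are convex. If $\ddot x_u(s)\ge0$, then $\ddot x_v(s)\ge0$ for every $v\in(u,1)$.*

In this subsection $s$ is fixed, all functions are restricted to the line $x+y=s$, and the hypotheses of Theorem 3.1 are in force. Then $0<w<1$, and $r_i=q_i^{-1/2}$, $i=1,2$, are positive convex functions of $x$. Their convexity enters through the following observation. For affine $L$,
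$$
\big(r_i^2\,(L/r_i)'\big)'=-Lr_i''\le0\quad\text{wherever }L\ge0. \tag{3.1}
$$
Hence, once $(L/r_i)'$ is nonpositive (or negative), it remains so to the right for as long as $L\ge0$.

Write
$$
Q_+(z)=\frac{\int_z^\infty pQ}{\int_z^\infty p},\qquad Q_-(z)=\frac{\int_{-\infty}^z pQ}{\int_{-\infty}^z p}.
$$

**Lemma 3.2.** *Let $L$ be affine with slope $\theta$, and let $M=1-L$. Suppose that at a point $z$ we have $L=w$, $(L/r_1)'\le0$ and $(M/r_2)'\le0$. Then*
$$
Q_+(z)\le (q_1L^2+q_2M^2)(z)+\theta^2. \tag{3.2}
$$

*Proof.* On $[z,\infty)$ let $\ell=\min(1,\max(0,L))$. By (3.1), $\ell/r_1$ is nonincreasing while $0\le L\le1$. If $L$ reaches $0$, then $\ell/r_1$ vanishes afterwards. If $L$ reaches $1$, then $\theta>0$. In that case $(L/r_1)'(z)\le 0$ forces $r_1'(z)>0$, so $1/r_1$ decreases on $[z,\infty)$.

Thus $\ell/r_1$ is nonincreasing on $[z,\infty)$, and by the same argument so is $(1-\ell)/r_2$. It follows that
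$$
Q_\ell=q_1\ell^2+q_2(1-\ell)^2+(\ell')^2
$$
is bounded almost everywhere on $[z,\infty)$ by the right side of (3.2).

Expanding the squares and using (2.4),
$$
p\,(Q_\ell-Q)\ge 2p\big[(q_1w-q_2\bar w)(\ell-w)+w'(\ell-w)'\big]=2\big(pw'(\ell-w)\big)'.
$$
The function $pw'(\ell-w)$ vanishes at $z$ and at $+\infty$. Therefore $\int_z^\infty pQ\le\int_z^\infty pQ_\ell$, which gives (3.2). ∎

**Lemma 3.3.** *For every $z$ we have $\min\{Q_-(z),Q_+(z)\}\le Q(z)$.*

*Proof.* Put $\nu_1=(w/r_1)'(z)$ and $\nu_2=(\bar w/r_2)'(z)$. Two symmetries preserve the hypotheses and the assertion.

- Passing to $(-Y,-X)$ at level $-s$ exchanges $(w,r_1)$ with $(\bar w,r_2)$ and keeps the orientation of the line. It changes the sign of $w''(z)$.
- Passing to $(-X,-Y)$ at level $-s$ reverses the line. It changes the signs of $\nu_1,\nu_2$ and preserves $w''(z)$.

If $\nu_1\nu_2\ge0$, we may therefore assume $\nu_1,\nu_2\le0$. Lemma 3.2, applied to the tangent to $w$ at $z$, then gives $Q_+(z)\le Q(z)$.

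If $\nu_1\nu_2<0$, applying the first symmetry and then the second, as needed, reduces us to
$$
w''(z)\le0,\qquad \nu_1<0<\nu_2. \tag{3.3}
$$
We show that $Q_+(z)\le Q(z)$ in this case too. Let $L$ be the tangent to $w$ at $z$, with slope $\theta=w'(z)$. Put $M=1-L$, $d=w-L$, and
$$
P_1=q_1L+\theta a,\qquad P_2=q_2M+\theta b,\qquad H=aL+bM-\theta .
$$
Using (2.3) and $p'=(b-a)p$, differentiation gives
$$
P_1'=\frac2{r_1}\Big(\frac L{r_1}\Big)',\qquad P_2'=\frac2{r_2}\Big(\frac M{r_2}\Big)',\qquad H'=P_1-P_2,\qquad (pd)'=pH. \tag{3.4}
$$
At $z$ we have $H=0$, $H'=w''\le0$ and $Q=wP_1+\bar wP_2$. Hence
$$
P_1(z)\le Q(z)\le P_2(z). \tag{3.5}
$$
Also $H''(z)<0$ by (3.3) and (3.4). So $H$, and with it $d$, is negative immediately to the right of $z$. Let $z_1$ be the first zero of $d$ in $(z,\infty)$, with $z_1=\infty$ if there is none. We bound the energy separately on the two sides of $z_1$.

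*Step 1: the interval $(z,z_1)$.* Here $L>w>0$. By (3.1) and (3.4), both $L/r_1$ and $P_1$ decrease. Consequently
$$
q_1w+\theta a\le P_1\le P_1(z)\le Q(z).
$$
From (2.3) and (2.4) we get the identity
$$
pQ=p\,(q_1w+\theta a)-(p\bar w\,d')'.
$$
The function $p\bar wd'$ vanishes at $z$. It is nonnegative at $z_1$ if $z_1$ is finite, and it tends to zero at infinity. Integrating,
$$
\int_z^{z_1}pQ\le Q(z)\int_z^{z_1}p. \tag{3.6}
$$
This completes the proof if $z_1=\infty$.

*Step 2: the half-line $(z_1,\infty)$, for finite $z_1$.* Since $L=w$ at both $z$ and $z_1$, we have $0<L<1$ on $[z,z_1]$. Put
$$
G(x)=\int_z^x\big(P_2-P_2(z)\big),\qquad \delta=q_2M^2-(q_2M^2)(z).
$$
By (3.4), $H(z_1)=d'(z_1)\ge0$. By Step 1 and (3.5), $P_1\le P_2(z)$ on $[z,z_1]$. Therefore
$$
G(z_1)\le\int_z^{z_1}(P_2-P_1)=-H(z_1)\le0 .
$$
The functions $MG'+\theta G$ and $\delta$ both vanish at $z$ and have derivative $MP_2'$, so they are equal. This says that $(G/M)'=\delta/M^2$, and so
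$$
\int_z^{z_1}\frac{\delta}{M^2}=\frac{G(z_1)}{M(z_1)}\le0 .
$$
Since $\nu_2>0$, $\delta$ is positive just to the right of $z$. It must therefore be negative at some $z_2\in(z,z_1)$. Then $(M/r_2)'<0$ at some point of $(z,z_2)$, and by (3.1) this persists up to $z_1$. Thus $\delta(z_1)<0$ and $(M/r_2)'(z_1)<0$.

We also know that $(L/r_1)'<0$ on $[z,z_1]$. Lemma 3.2 now applies at $z_1$, with the same $L$, and gives
$$
Q_+(z_1)\le(q_1L^2+q_2M^2)(z_1)+\theta^2\le (q_1L^2+q_2M^2)(z)+\theta^2=Q(z).
$$
Together with (3.6), this proves $Q_+(z)\le Q(z)$. ∎

*Proof of Theorem 3.1.* Put $N=p\alpha$ and $F=1-\bar F$. Since $N$ decays, (2.5) gives
$$
Q_-=\varphi_S''(s)+N/F,\qquad Q_+=\varphi_S''(s)-N/\bar F .
$$
By Lemma 3.3 and (2.5),
$$
N'\ge p\min\{N/F,\,-N/\bar F\}\ge-\kappa|N|,\qquad\text{where }\kappa=p/(F\bar F).
$$
Suppose that $N(x)\ge0>N(\tilde x)$ for some $x<\tilde x$, and let $z$ be the last zero of $N$ in $[x,\tilde x]$. On $[z,\tilde x]$ we have $N'\ge\kappa N$, so $N(t)\exp(-\int_z^t\kappa)$ is nondecreasing there. This forces $N(\tilde x)\ge0$, a contradiction. The theorem follows from Proposition 2.1(a). ∎

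**Corollary 3.4.** *Under the hypotheses of Theorem 3.1, $B\ge0$ on each line $x+y=s$ for which $m''(s)\ge0$. If $m$ is affine, then $I$ is convex for every $\Psi\in\mathcal C_2$.*

*Proof.* Since $B'=-p\alpha$, Theorem 3.1 shows that $B$ is first nondecreasing and then nonincreasing, where either phase may be empty. It is therefore bounded below by the smaller of its two limits, which are $m''(s)$ and $0$.

If $m$ is affine, $K$ is thus positive semidefinite by (2.1). Also $K_{11}\ge pw^2>0$, and $K_{12}\ge0$ by Proposition 2.3. With $v=(K_{11},K_{12})^\top\in\mathbb R_+^2$ and $e_2=(0,1)^\top$,
$$
K=\frac{vv^\top+(\det K)\,e_2e_2^\top}{K_{11}} .
$$
Hence $\operatorname{tr}(K\nabla^2\Psi)\ge0$ for smooth $\Psi\in\mathcal C_2$. A general $\Psi\in\mathcal C_2$ is the limit of its mollifications, which belong to $\mathcal C_2$, satisfy (2.2), and obey a common polynomial bound. Dominated convergence finishes the proof. ∎

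### 3.2. Identically distributed variables

An induction on $n$ as in Efron's proof would require condition (i) to be inherited by convolution powers. We avoid this by resampling pairs of coordinates. The idea is related to the Markov chain proofs of Efron's theorem, for which see Cator and Ferrari (2026) and their references.

**Lemma 3.5.** *Consider i.i.d. variables with a regular log-concave density. If $I$ is convex for all $\Psi\in\mathcal C_2$, then it is convex for all $n\ge2$ and all $\Psi\in\mathcal C_n$. The same holds with $\mathcal D$ in place of $\mathcal C$.*

*Proof.* Let $T_i$, $1\le i<n$, be conditional expectation given $X_i+X_{i+1}$ and the other $n-2$ coordinates. For instance, with $s=x_1+x_2$,
$$
T_1\Psi(x)=\int_0^1\Psi\big(x_u(s),\,s-x_u(s),\,x_3,\dots,x_n\big)\,du .
$$
As $0\le\dot x_u\le1$, we have $|x_u(s)|\le|x_u(0)|+|s|$. So $T_1$ preserves continuity and polynomial growth.

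Let $\Psi\in\mathcal C_n$, $x\in\mathbb R^n$ and $v\in\mathbb R^n_+$. If $v_1+v_2=0$, then $t\mapsto T_1\Psi(x+tv)$ is an average of convex functions. Otherwise we may assume $v_1+v_2=1$. The function
$$
\tilde\Psi(\xi,\eta)=\Psi\Big(\xi,\eta,\big(x_j+(\xi+\eta-x_1-x_2)v_j\big)_{j\ge3}\Big)
$$
belongs to $\mathcal C_2$, and
$$
T_1\Psi(x+tv)=\mathbb E[\tilde\Psi(X_1,X_2)\mid X_1+X_2=x_1+x_2+t].
$$
This is convex in $t$ by hypothesis. Thus $T_1$, and likewise each $T_i$, preserves $\mathcal C_n$.

Under the hypothesis for $\mathcal D_2$, let $\Psi\in\mathcal D_n$. Then $T_1\Psi$ is convex in $s$. Its increments in $x_3,\dots,x_n$ are nondecreasing in all variables, because $x_u(s)$ and $s-x_u(s)$ are nondecreasing. So each $T_i$ preserves $\mathcal D_n$.

The $T_i$ are orthogonal projections in $L^2$ of the product measure. By the theorem of Halperin (1962), $(T_1\cdots T_{n-1})^j$ converges strongly to the projection onto the intersection of their ranges. The product measure is equivalent to Lebesgue measure. A function in this intersection is therefore invariant almost everywhere under each translation parallel to some $e_i-e_{i+1}$, and so is a function of the sum.

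Hence a subsequence of $(T_1\cdots T_{n-1})^j\Psi$ converges almost everywhere to $I(x_1+\dots+x_n)$. By Fubini's theorem it converges almost everywhere on some line parallel to $e_1$. Each term is convex on that line and $I$ is continuous, so $I$ is convex. ∎

**Remark 3.6.** If log-concave densities $f_k$ converge weakly to a density $f$, then they converge almost everywhere and have a common bound $Ce^{-c|x|}$; see Cule and Samworth (2010, Proposition 2 and its proof). By dominated convergence on the hyperplane, the conditional laws given $S=s$ converge in total variation, and $I_k(s)\to I(s)$ for continuous $\Psi$ of polynomial growth. Convexity of $I$, and of the conditional quantiles, thus passes to such limits.

*Proof of Theorem 1.1.* Assume (i). Replacing $f$ by $f_\beta$ multiplies $r$ by a constant, so it suffices to treat $\beta=1$.

If $f$ is regular, the convexity property follows from Corollary 3.4 and Lemma 3.5, since $m(s)=s/2$. Also $x_{1/2}(s)=s/2$, so Theorem 3.1 gives $\ddot x_u\ge0$ for $u\ge1/2$.

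For general $f$ we approximate. The potential $\varphi$ tends to $+\infty$ at both ends of $J$. Near a finite endpoint $\varphi''$ is therefore unbounded, and the convex function $r$ tends to $0$. So the extension of $r$ by zero is convex on $\mathbb R$.

Approximate this extension locally uniformly by maxima of $0$ and finitely many supporting lines, mollify, and add $1/k$. This gives smooth convex functions $r_k\ge1/k$, each affine near $+\infty$ and near $-\infty$, which converge to $r$ locally uniformly. Let $\varphi_k''=r_k^{-2}$, where $\varphi_k$ has the same value and slope as $\varphi$ at a fixed point of $J$. Then $\varphi_k\to\varphi$ locally uniformly on $J$.

By convexity, $\varphi_k\to\infty$ off $J$, and $\varphi_k\ge c|x|-C$ for all large $k$, with fixed $c,C>0$. The derivatives of $\varphi_k$ of order at least two are bounded. So the normalized densities $e^{-\varphi_k}$ are regular, satisfy (i), and converge to $f$. Remark 3.6 now gives (ii) and the statement on quantiles.

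Clearly (ii) implies (iii). Assume (iii), and fix $x\in J$. Given $X_1+X_2=2x$, the variable $\sqrt\beta\,(X_1-X_2)/2$ has a log-concave density proportional to
$$
\exp\Big\{-\beta\big[\varphi(x+t/\sqrt\beta)+\varphi(x-t/\sqrt\beta)-2\varphi(x)\big]\Big\},
$$
where $\varphi=+\infty$ off $J$. As $\beta\to\infty$ this tends to $e^{-\varphi''(x)t^2}$, and log-concavity supplies a common exponential bound. Therefore
$$
\sqrt\beta\;\mathbb E[\,|X_1-X_2|\mid X_1+X_2=2x]\longrightarrow \frac{2\,r(x)}{\sqrt\pi}.
$$
Thus $r$ is a pointwise limit of convex functions, which proves (i). ∎

*Proof of Theorem 1.2(c).* Convolution with a normal density preserves $\mathrm{PF}_3$ and produces a regular density. By Remark 3.6 and Lemma 3.5, we may assume that $f$ is regular and $n=2$.

We first use the classical argument of Karlin (1968). Let $\psi=(\cdot-x)_+$ and $s_1<s_2<s_3$. The composition formula for determinants gives
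$$
\det\big[1,\ s_i/2,\ \mathbb E[\psi(X_1)\mid S=s_i]\big]_{i\le3}
=\int_{\xi_1<\xi_2<\xi_3}\det[p(\xi_j,s_i-\xi_j)]\,\det[1,\xi_j,\psi(\xi_j)]\,d\xi .
$$
Both determinants under the integral are nonnegative. So $\mathbb E[\psi(X_1)\mid S=s]$ is convex in $s$, which means $K_{11}\ge0$.

Since $\Gamma(x,y)-\Gamma(y,x)=(y-x)/2$, we also have $K_{22}\ge0$. Finally $K_{12}\ge0$ by Proposition 2.3. A smooth function in $\mathcal D_2$ has a Hessian with nonnegative entries, so the result follows from (2.2) and mollification. ∎

### 3.3. Examples

#### 3.3.1. Explicit densities

Condition (i) is unaffected by affine changes of variable, powers and exponential tilting. It holds in each of the following cases, where $\varphi$ is given up to an additive constant.

| Density | $\varphi(x)$ | $r(x)$ |
|---|---|---|
| Normal | $x^2/2$ | $1$ |
| Gamma, shape $\gamma>1$ | $x-(\gamma-1)\log x$ | $x/\sqrt{\gamma-1}$ |
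| Logistic | $2\log\cosh(x/2)$ | $\sqrt2\cosh(x/2)$ |
| Gumbel | $x+e^{-x}$ | $e^{x/2}$ |
| Hyperbolic | $\sqrt{1+x^2}$ | $(1+x^2)^{3/4}$ |
| Bridge, $0\le c<1$ | $\log(c+\cosh x)$ | $(c+\cosh x)/\sqrt{1+c\cosh x}$ |

For the last row, with $t=\cosh x$,
$$
4(1+ct)^{5/2}\,r''(x)=c^2t^3+(2c+c^3)t^2+(4-c^2)t+4c-3c^3>0 .
$$
The exponential and Laplace densities are covered by Theorem 1.2(a). So all the log-concave densities among the one-dimensional examples of Saumard and Wellner (2018) have the convexity property.

#### 3.3.2. Pólya frequency densities

*Proof of Theorem 1.2(a).* We use three classical facts.

1. The Pólya frequency densities are those of the nondegenerate variables $\mu+\sigma Z+\sum_j(E_j-1)/\lambda_j$. Here $Z$ is standard normal, the $E_j$ are standard exponential, all are independent, and $\sum\lambda_j^{-2}<\infty$ (Schoenberg, 1951).
2. Convolving a finite signed measure with such a density does not increase its number of sign changes (Karlin, 1968, Chapter 5).
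3. If every linear combination of the continuous functions $g_1,\dots,g_4$ has at most three sign changes, then $\det[g_j(x_i)]$ does not take both signs on $x_1<\dots<x_4$ (Jones and Karlovitz, 1970).

By the first fact and Remark 3.6, it suffices to verify (i) for the density $f=e^{-\varphi}$ of a finite sum $\sigma Z+\sum_jE_j/\lambda_j$ with $\sigma>0$. Write this sum as $X+Y$, with $X,Y$ independent and $Y$ normal of variance $\sigma^2/2$. By (2.5), $\varphi''\ge\langle pq_2\bar w^2\rangle$. This is positive because $(p\bar w)'=-pa$ is not identically zero on any line. So $r$ is well defined and smooth.

Differentiating the Laplace transform of $f$ gives $xf=f*g-\sigma^2f'$, where
$$
g(x)=\mathbf 1_{x>0}\sum_{\lambda_j>0}e^{-\lambda_jx}-\mathbf 1_{x<0}\sum_{\lambda_j<0}e^{-\lambda_jx}.
$$
Consider the space
$$
\mathcal V=\operatorname{span}\{f,\ f',\ xf,\ (xf)'\}=f\cdot\operatorname{span}\{1,\ x,\ \varphi',\ x\varphi'\}.
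$$
An element with coefficient $1$ on $(xf)'$ and $\gamma$ on $xf$ has the form
$$
f*g_\gamma+c_0f+c_1f'-\sigma^2f'',\qquad\text{where } g_\gamma=\gamma g+g'\text{ on }\mathbb R\setminus\{0\}. \tag{3.7}
$$
Each function $(\gamma-\lambda_j)e^{(\gamma-\lambda_j)x}$ is nondecreasing. So $e^{\gamma x}g_\gamma$ is nonincreasing on $(-\infty,0)$ and nondecreasing on $(0,\infty)$. Moreover $g_\gamma\le0$ on the negative half-line if $\gamma\ge0$, and on the positive half-line if $\gamma\le0$.

In (3.7), delete the part of $g_\gamma$ on $[-\varepsilon,\varepsilon]$ and replace the derivatives of $f$ by central differences with step $\varepsilon$. The result is the convolution of $f$ with a signed measure. For small $\varepsilon$, its atoms at $-\varepsilon,0,\varepsilon$ have signs $-,+,-$. By the preceding paragraph the measure has at most three sign changes.

The second fact and the limit $\varepsilon\to0$ show that (3.7) has at most three sign changes. Taking multiples and limits extends this to all of $\mathcal V$.

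Now apply the third fact and let the four points coalesce. The Wronskian of $1,x,\varphi',x\varphi'$, which equals
$$
3(\varphi''')^2-2\varphi''\varphi''''=4(\varphi'')^{5/2}\,r'',
$$
does not take both signs. So $r$ is convex or concave. A positive concave function on $\mathbb R$ is constant, so $r$ is convex in either case. ∎

#### 3.3.3. Densities with bounded support

*Proof of Theorem 1.2(b).* If a log-concave density has bounded support, then $\mathbb E[\,|X_1-X_2|\mid X_1+X_2=s]$ is positive on a bounded interval and tends to zero at both ends. It is therefore not convex. On the other hand, the density proportional to $\cos^kx$ on $(-\pi/2,\pi/2)$ is $\mathrm{PF}_{k+2}$; see Schoenberg (1955) and Khare (2020, Theorem 1.5). ∎

Conversely, (i) does not imply $\mathrm{PF}_3$. Gamma densities of shape in $(1,2)$ satisfy (i) and are not $\mathrm{PF}_3$ (Khare, 2020, Theorem 1.7).

### 3.4. Convex regression under measurement error

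In the model of Hwang and Stefanski (1994), a response has regression function $\psi$ on a covariate $X$, but only $S=X+Y$ is observed. If the response is conditionally independent of $S$ given $X$, the observed regression function is $\mathbb E[\psi(X)\mid S=s]$. Under our hypotheses, one test function decides whether increasing convex regressions remain convex.

**Corollary 3.7.** *Under the hypotheses of Theorem 3.1, $\mathbb E[\psi(X)\mid S=s]$ is convex for every nondecreasing convex $\psi$ of polynomial growth if and only if $\mathbb E[X\mid S=s]$ is convex.*

*Proof.* Necessity is the case $\psi(x)=x$. If $m$ is convex, Corollary 3.4 gives $K_{11}=pw^2+B\ge0$, which is the assertion for $\psi=(\cdot-x)_+$. For general $\psi$, each function $\max(\psi,-k)$ is a constant plus a nonnegative mixture of these. Let $k\to\infty$. ∎

## 4. Quantitative estimates and a coupling

The lower bound for $I'$ in Saumard and Wellner (2018, Section 4) has the following counterparts for $I''$. We write $\mathbf 1=(1,\dots,1)^\top$.

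**Theorem 4.1.** **(a)** *Assume the hypotheses of Theorem 3.1, with $m$ affine. For convex $\Psi$ as in Proposition 2.1(c),*
$$
I''(s)\ge\mathbb E\big[w^2\partial_{11}\Psi+2w\bar w\,\partial_{12}\Psi+\bar w^2\partial_{22}\Psi\ \big|\ S=s\big].
$$

**(b)** *Consider an i.i.d. sample from a log-concave density with the convexity property. Let $A$ be a symmetric positive semidefinite matrix such that $\Psi(x)-\frac12x^\top Ax$ belongs to $\mathcal C_n$. Then, in the sense of distributions,*
$$
I''\ge n^{-2}\,\mathbf 1^\top A\mathbf 1 .
$$
*Equality holds for normal samples and $\Psi(x)=\frac12x^\top Ax$.*

*Proof.* Part (a) follows from (2.1), (2.2) and $B\ge0$.

For (b), write $x=\bar x\mathbf 1+\tilde x$, where $\bar x$ is the mean of the coordinates. Then
$$
x^\top Ax=\bar x^2\,\mathbf 1^\top A\mathbf 1+2\bar x\,\mathbf 1^\top A\tilde x+\tilde x^\top A\tilde x .
$$
Given $S=s$, the first term equals $s^2n^{-2}\mathbf 1^\top A\mathbf 1$, and the second has mean zero by exchangeability. The third term and $\Psi-\frac12x^\top Ax$ belong to $\mathcal C_n$, so their conditional means are convex. For normal samples the centered vector is independent of $S$, which gives the equality case. ∎

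Efron's theorem can be expressed as a monotone coupling of the conditional laws $\mu_s$ of the sample given $S=s$. The convexity property gives a martingale coupling.

**Theorem 4.2.** *Consider an i.i.d. sample from a log-concave density with the convexity property. Let $s_0<s_1$ be interior points of the support of $S$, and let $s=(1-t)s_0+ts_1$ with $0<t<1$. Then there are random vectors $Z_0,Z,Z_1$ with laws $\mu_{s_0},\mu_s,\mu_{s_1}$ such that*
$$
Z=\mathbb E[(1-t)Z_0+tZ_1\mid Z]. \tag{4.1}
$$
*Consequently, for $\gamma\ge1$ and convex $\Psi\ge0$ of polynomial growth, the function $s\mapsto\mathbb E[\Psi^\gamma\mid S=s]^{1/\gamma}$ is convex. In particular, the conditional standard deviation of $X_1$ given $S=s$ is convex in $s$.*

*Proof.* The convexity property shows that $\mu_s$ is dominated by $(1-t)\mu_{s_0}+t\mu_{s_1}$ in the convex order. By the theorem of Strassen (1965), there are vectors $Z$ and $W$ with these two laws such that $\mathbb E[W\mid Z]=Z$.

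Let $\eta=i$ when the coordinates of $W$ sum to $s_i$. Summing coordinates in the martingale identity gives $\mathbb P(\eta=1\mid Z)=t$, so $\eta$ is independent of $Z$. Given $Z$, draw $Z_i$ from the law of $W$ given $Z$ and $\eta=i$. Then $Z_i$ has law $\mu_{s_i}$, and (4.1) holds.

The inequalities of Jensen and Minkowski now give
$$
\|\Psi(Z)\|_\gamma\le(1-t)\|\Psi(Z_0)\|_\gamma+t\|\Psi(Z_1)\|_\gamma .
$$
For the last assertion take $\gamma=2$ and $\Psi(x)=|x_1-\bar x|$. ∎

## 5. Proofs for Section 2

*Proof of Proposition 2.1.* The density $f_S$ is smooth and positive, so $p$ and all its derivatives decay. We have
$$
\bar F(x,y)=\int_0^\infty p(x+t,y-t)\,dt=1-\int_0^\infty p(x-t,y+t)\,dt,
$$
$$
\Gamma(x,y)=\int_0^\infty t\,p(x+t,y-t)\,dt=m(x+y)-x+\int_0^\infty t\,p(x-t,y+t)\,dt .
$$
Differentiate under the integral sign, using the first expression in each line as $x\to+\infty$ and the second as $x\to-\infty$. This shows that $k_1,k_2$ and their derivatives decay, and it gives the limits of $K_{11}$ stated in (b). If $m$ is affine, it shows that $K$ and its derivatives decay.

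From $\bar F'=-p$ and $\Gamma'=-\bar F$ we obtain
$$
k_1+k_2=p,\qquad K_{11}+K_{12}=k_1,\qquad K_{12}+K_{22}=k_2. \tag{5.1}
$$

(a) Differentiating $\bar F(x_u,s-x_u)=1-u$ in $s$ gives $k_1-p\dot x_u=0$, that is, $\dot x_u=w$. A second differentiation gives $\ddot x_u=\partial_2w+ww'=\alpha$.

(b) Formula (2.1) follows from (5.1) and the definition of $B$. Next, $K_{11}'=-\partial_2k_1$ and $k_1'=-\partial_2p$. Hence
$$
-B'=\partial_2k_1+(k_1w)'=p\,\partial_2w+w\,\partial_2p-w\,\partial_2p+pww'=p\alpha. \tag{5.2}
$$

(c) If $G$ and its first derivatives decay, then $\frac d{ds}\langle G\rangle=\langle\partial_1G\rangle=\langle\partial_2G\rangle$. Suppose that $g_1,g_2$ decay together with their derivatives, and that $\partial_1g_1+\partial_2g_2=0$. For smooth $\Phi$ such that $\Phi$ and $\nabla\Phi$ have polynomial growth, it follows that
$$
\frac d{ds}\langle(g_1+g_2)\Phi\rangle=\langle\partial_1(g_1\Phi)+\partial_2(g_2\Phi)\rangle=\langle g_1\partial_1\Phi+g_2\partial_2\Phi\rangle. \tag{5.3}
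$$
The pair $(k_1,k_2)$ and the two rows of $K$ satisfy these conditions. Applying (5.3) to $I=\langle(k_1+k_2)\Psi\rangle$ gives $I'=\langle k_1\partial_1\Psi+k_2\partial_2\Psi\rangle$. Applying it again to each term, with (5.1), gives (2.2). ∎

*Proof of Corollary 2.2.* The matrices $K$ and $\nabla^2\Gamma$ have the same eigenvalues, so sufficiency follows from (2.2) and mollification.

Conversely, the choices $\Psi=\pm x$ show that $m$ is affine. For $\Psi=(x-\lambda(x+y)-t)_+$ we have $I(s)=\Gamma(\lambda s+t,(1-\lambda)s-t)$. So $\Gamma$ is convex on every line on which $x+y$ is not constant. On the remaining lines $\Gamma''=p>0$. ∎

*Proof of Proposition 2.3.* We have $\partial_1p=-pa$ and $\partial_2p=-pb$. Since $k_1'=-\partial_2p$ and $k_2'=\partial_1p$, the first two identities in (2.3) follow. The third follows from $pw'=\bar w(pw)'-w(p\bar w)'$. Differentiating it and using $p'=(b-a)p$ gives (2.4).

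The functions $b$ and $-a$ are nonincreasing along the line. So each of $pw$ and $p\bar w$ first increases and then decreases, in the weak sense, with limit zero at both ends. Both are therefore nonnegative, and they are positive if $a,b$ are strictly monotone. Now $|pw'|\le|\partial_1p|+|\partial_2p|$, so $pw'$ decays. By (5.2), so does $p\alpha$.

Let $D=w\partial_1+\bar w\partial_2$. Then $\alpha=Dw$, $Da=q_1w-\varphi_S''$ and $Db=q_2\bar w-\varphi_S''$. Using the third identity in (2.3),
$$
\alpha'=D(w')+(w')^2=(a-b)\alpha+w\,Da+\bar w\,Db+(w')^2=(a-b)\alpha+Q-\varphi_S'' .
$$
This is the first identity in (2.5). Integrating it gives the second, and in particular $\varphi_S''\ge0$.

Finally, let $m$ be affine. Since $\Gamma''=p$,
$$
K_{12}''=-\partial_{12}p=p\,\big(a\cdot(-b)-\varphi_S''(s)\big).
$$
Both $a$ and $-b$ are nondecreasing along the line. Their product exceeds the nonnegative number $\varphi_S''(s)$ exactly when the product of their negative parts does or the product of their positive parts does. These two conditions define a left and a right half-line, possibly empty.

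So $K_{12}$ is convex on these half-lines and concave between them. It tends to zero at both ends of the line. It is therefore nonnegative on the half-lines, and by concavity also between them. ∎
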